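# Robust Cooperative Inference at the Centralized Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents receives independent streams of i.i.d. observations and fits a common parameter. The hypothesis set and the prior are arbitrary, the likelihoods may be private, and no hypothesis has to be correct. We assume that the agents share a prior and a clock, know $n$, and can compute sufficiently accurate averages in a known number $\tau$ of rounds. We give a recursive learning rule whose messages have the size of one belief. Suppose the prior has doubling exponent $D$ around a hypothesis at Hellinger distance $\epsilon$ from the pooled law of the data. Then, after $O(D\tau\,\mathrm{polylog}(n\tau))$ rounds, each belief at time $k$ concentrates within squared Hellinger distance $O(\epsilon^2+D/(nk))$ of that law. This is the rate of a fusion center holding all $nk$ observations, with no logarithmic loss. A version based on prior mass covers nonparametric models. For correctly specified regular models and exact averaging, the center of each belief is asymptotically efficient.

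## 1 Introduction

Sensors, servers and people often have to estimate a common quantity from data that no single participant sees in full. Ideally, each of them should become as accurate as a fusion center that holds all the data. This should remain true when the models are slightly wrong, since a large network will contain faulty sensors and imperfect calibrations.

Non-Bayesian learning rules, beginning with Jadbabaie et al. [12], combine local Bayesian updates with averaging among neighbors. For finitely many hypotheses, geometric averaging is known to give exponential convergence [14, 18, 19]. Nedić, Olshevsky and Uribe [17] interpreted that rule as distributed stochastic mirror descent and studied it on a continuum of hypotheses, using the Hellinger techniques of Le Cam [15] and Birgé [6]. They asked what other stochastic approximation schemes could achieve on more general problems. Wu and Uribe [22] later proved contraction and Bernstein–von Mises theorems for the same rule, with misspecification understood in the Kullback–Leibler (KL) sense.

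That rule has two limitations. Each observation eventually receives weight $1/n$, so the beliefs are as wide as a posterior based on $k$ observations instead of $nk$. It also inherits the fragility of the likelihood: one outlier at one agent can remove the best hypothesis from every belief in the network.

In centralized statistics, fragility is overcome by comparing hypotheses in pairs. This idea underlies T-estimators [5], $\rho$-estimators [4], $\rho$-posteriors [3, 13] and the posterior of Baraud [2]. The last of these is our benchmark. It is robust in Hellinger distance, depends on the prior through ratios of masses of balls, and estimates the average law of non-identically distributed data. Computing it by consensus would require a statistic for every *pair* of hypotheses, which squares the size of the messages and of the memory. For a finite list of candidates, tournaments reduce the number of comparisons [1, 9]. Liu, Wei and Zimmert [16] obtain a constant Hellinger approximation factor online, in a policy distillation model with full feedback. Analyses of recursive procedures through cumulative loss, such as [23], typically lose a logarithm in parametric models.

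This paper gives a recursive network rule with messages of the size of one belief. It assumes independent observations with time-invariant laws, a common prior and clock, knowledge of $n$ and $\tau$, and accurate averaging in $\tau$ rounds. The results are as follows.

- **Centralized rate under misspecification.** Let $D(r)$ be the doubling exponent of the prior around the pooled law of the data, at radii at least $r$. Beliefs concentrate in a Hellinger ball of radius $O(r)$ after
$$O\Big(\frac{D(r)}{nr^2}+D(r)\,\tau\,\mathrm{polylog}(n\tau)\Big)$$
rounds (Theorem 1). The first term is the centralized sample size divided by $n$. The topology enters only the second. No compactness, bound on likelihood ratios or KL condition is needed.
- **Heterogeneous data.** Only the pooled law has to be close to the model. The laws of individual agents may be far from it.
- **Efficiency.** Suppose the model is correctly specified, identifiable and differentiable in quadratic mean, the prior has a positive continuous density at the truth, and averaging is exact. Then each belief is asymptotically Gaussian and centered at the efficient centralized estimator (Theorem 2).

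We know of no earlier recursive procedure, even for one agent, that combines Hellinger robustness in general models with this logarithm-free rate. Our constants are absolute but very large, and we do not show that the factor $D(r)$ in the transient is necessary.

Several ingredients are borrowed. The bounded comparison of two densities and the type of estimate used for its mean are due to Suresh [20]. Sampling an opponent from the current exponential weights goes back to Grigoriadis and Khachiyan [10]. Processing data in network-wide blocks follows Dekel et al. [8], and measuring local complexity by differences of free energies follows Catoni [7]. Two steps are new. A slowly saturating transformation keeps large blocks stable without knowledge of the misspecification. A multiscale argument then bounds the current belief without paying for the cumulative loss.

Section 2 describes the problem and Section 3 the rule. Section 4 proves the concentration rates, first for large radii and then for small ones. Section 5 treats regular parametric models, and Section 6 concludes.

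***Notation***: Superscripts $i,j$ index agents, $k$ counts rounds and $t$ counts updates. For a vector, a prime denotes transposition. The squared Hellinger distance is $h^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2d\lambda\le1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Problem Setup

Let $\Theta$ be a measurable space with a prior $\mu_0$. Let $\{P_\theta:\theta\in\Theta\}$ be probability distributions on a space $\mathcal X$, with finite, jointly measurable densities $p_\theta(x)$ relative to a $\sigma$-finite measure $\lambda$. In round $k$, agent $i$ observes $X^i_k$.

**Assumption 1.** All observations are independent. The variable $X^i_k$ has an unknown law $P^i$ that does not depend on $k$ and has a density relative to $\lambda$.

The *pooled law* is $\bar P=\frac1n\sum_iP^i$, with density $\bar p$. The loss of a hypothesis is
$$\ell(\theta)=h^2(\bar P,P_\theta).$$
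An agent will only need to evaluate $\theta\mapsto p_\theta(x)$ at its own observations. The formulation therefore covers two situations.

*Private models.* Agent $i$ has its own sample space $\mathcal X^i$ and its own densities $p^i_\theta$. Take $\mathcal X$ to be the disjoint union of the $\mathcal X^i$, and put $p_\theta=p^i_\theta/n$ on $\mathcal X^i$. Then
$$\ell(\theta)=\frac1n\sum_{i=1}^nh^2(P^i,P^i_\theta),$$
which is the squared distance used in [17]. If a fraction $\beta$ of the agents have arbitrary laws and the others follow $P^i_{\theta^*}$, then $\ell(\theta^*)\le\beta$.

*A shared model.* All agents use the same family but sample different populations. In Example 1 of [17], four agents observe Bernoulli variables with means $0.2$, $0.4$, $0.6$ and $0.8$. Here $\ell(0.5)=0$, although no agent's data have mean $0.5$.

The rule of [17], with mixing weights $a_{ij}$, is
$$d\mu^i_{k+1}(\theta)\propto p^i_\theta(X^i_{k+1})\prod_j\big(d\mu^j_k(\theta)\big)^{a_{ij}}.\tag{1}$$
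To see why it must be changed, let $P_1$ and $P_2$ be uniform on $[0,1]$ and $[0,100]$. Suppose that all agents sample from $P_1$, except that one of them draws from $[1,2]$ with a small probability $\beta>0$. Then $\ell(1)\le\beta/n$ and $\ell(2)>0.8$. Nevertheless, on a connected graph, rule (1) almost surely ends with every agent certain of hypothesis 2.

## 3 A game-theoretic approach to distributed filtering

### 3.1 Mirror descent against a sampled rival

Put $\psi(p,q)=(p-q)/(p+q)$, with $\psi(0,0)=0$. Fix an integer $\tau\ge1$. *Block* $t$ consists of the $N=2n\tau$ observations made in rounds $2\tau(t-1)+1,\dots,2\tau t$. Two hypotheses are compared on this block through
$$S_t(\theta,\vartheta)=\frac1{16}\sum_{X\in\text{block }t}\psi\big(p_\theta(X),p_\vartheta(X)\big).$$
The result is passed through the odd, increasing function
$$\varphi(s)=\begin{cases}s,&|s|\le1,\\[1mm]\operatorname{sign}(s)\Big(2-\dfrac1{1+\log|s|}\Big),&|s|>1.\end{cases}$$
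Start from $\nu_0=\mu_0$. At update $t$, draw a *rival* $\vartheta_t$ from $\nu_{t-1}$, independently of block $t$, and set
$$d\nu_t(\theta)\propto\exp\big(\eta\,\varphi(S_t(\theta,\vartheta_t))\big)\,d\nu_{t-1}(\theta).\tag{2}$$
The step size $\eta\le1/200$ is an absolute constant, fixed after Lemma 3.

The measure $\nu_t$ minimizes $-\eta\int\varphi(S_t(\theta,\vartheta_t))\,d\pi(\theta)+D_{KL}(\pi\|\nu_{t-1})$ over $\pi$. Thus (2) is stochastic mirror descent for the symmetric zero-sum game with payoff $\mathbb E\varphi(S_t(\theta,\vartheta))$.

Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ blocks and rivals. Antisymmetry gives
$$\mathbb E_{t-1}\int\varphi(S_t(\theta,\vartheta_t))\,d\nu_{t-1}(\theta)=0.\tag{3}$$

Each feature of $\varphi$ has a purpose. Linearity near zero lets weak evidence add up across agents. Boundedness limits the harm done by a poor rival. Slow saturation ensures that losing a comparison by a wide margin costs noticeably more than losing it by a narrow one.

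### 3.2 The distributed rule

In round $k$ the agents use a deterministic row-stochastic matrix $A_k$. Its entry $[A_k]_{ij}$ is positive only if $j=i$ or $j$ can send to $i$ in that round. Every belief starts at $\mu_0$. Block $t$ is processed while block $t+1$ is collected, in three steps.

1. **Choose a rival ($\tau$ rounds).** Each agent draws a hypothesis from its belief and an independent uniform priority in $[0,1]$. Agents repeatedly forward the highest-priority pair they have seen. The winning hypothesis is $\vartheta_t$.
2. **Average the scores ($\tau$ rounds).** Agent $i$ forms the function $\theta\mapsto\frac n{16}\sum_X\psi(p_\theta(X),p_{\vartheta_t}(X))$, summing over its own observations in block $t$. In each round it replaces this function by the $A_k$-weighted average of its own and its neighbors' functions. Call the result $S^i_t$.
3. **Update.** Agent $i$ multiplies its belief by $\exp(\eta\varphi(S^i_t(\theta)))$, normalizes, and discards block $t$.

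We write $\mu^i_k$ for the belief of agent $i$ after round $k$. A message is either one hypothesis with its priority or, as in (1), one real function on $\Theta$. The rule uses no information about the misspecification, the dimension or the target accuracy.

## 4 Belief Concentration Rates

We first reduce the network rule to the recursion (2) and study a single comparison. We then treat radii above $N^{-1/2}$, which one block can resolve, and radii below $N^{-1/2}$, where evidence must accumulate over many blocks.

### 4.1 Background: Hellinger Balls and Prior Mass

Let $\mathcal B_r=\{\theta:\ell(\theta)\le r^2\}$, so that $\mathcal B_1=\Theta$. These balls are centered at $\bar P$, which need not belong to the model.

**Definition 1.** For $r\in(0,1]$ with $\mu_0(\mathcal B_r)>0$, let
$$H(r)=\max\Big\{1,\log\frac1{\mu_0(\mathcal B_r)}\Big\},\qquad D(r)=\max\Big\{1,\sup_{s\ge r}\log\frac{\mu_0(\mathcal B_{2s})}{\mu_0(\mathcal B_s)}\Big\}.$$

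Always $D(r)\le H(r)$. In a correctly specified regular parametric model, $D(r)$ stays bounded as $r\to0$, while $H(r)$ grows like $\log(1/r)$. We will use the abbreviations
$$\Lambda=1+\log N,\qquad R=\frac{Nr^2}{16},\qquad g(\theta)=\frac{N\ell(\theta)}{16},\qquad a(\theta)=\min\{1,\sqrt{g(\theta)}\}.$$

### 4.2 Background: Assumptions on the Network

**Assumption 2.** There is $\varepsilon\in[0,1)$ such that, for every $m\ge0$, all entries of $A_{(m+1)\tau}\cdots A_{m\tau+1}$ lie within $\varepsilon/n$ of $1/n$.

For a fixed doubly stochastic matrix with second singular value $\delta<1$, we may take $\varepsilon=n\delta^\tau$ once this is below one. For any fixed connected undirected graph, we may take $\varepsilon=0$ and $\tau$ equal to twice the diameter: compute subtree averages up a shortest-path tree and copy the result down (see also [11]). Time-varying and directed graphs are allowed whenever the assumption holds.

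**Lemma 1.** *Let Assumptions 1 and 2 hold, let $k\ge8\tau$, and put $K=\lfloor k/(2\tau)\rfloor-1$. Then $K\ge k/(4\tau)$, and for every agent $i$ and measurable $B\subset\Theta$,*
$$|\mathbb E\mu^i_k(B)-\mathbb E\nu_K(B)|\le nk^2\varepsilon.$$
*If $\varepsilon=0$, all agents follow (2) exactly and $\mu^i_k=\nu_K$.*

*Proof.* Exactly $K\ge k/(2\tau)-2\ge k/(4\tau)$ updates are complete after round $k$. The matrix products have positive entries, so the highest priority reaches every agent. The rival is therefore a draw from the average of the current beliefs.

Assumption 2 gives $|S^i_t(\theta)-S_t(\theta,\vartheta_t)|\le\varepsilon N/16$, and $\varphi$ is 1-Lipschitz. For the same data and rivals, each agent's belief after $t$ updates thus has density at least $e^{-tN\varepsilon}$ relative to $\nu_t$.

Consider the joint law of the data, the $K$ rivals, and one draw from the final belief. Under the network rule, its density relative to the corresponding law under (2) is at least $\prod_{t=0}^Ke^{-tN\varepsilon}\ge1-K^2N\varepsilon$. The total variation distance is therefore at most $K^2N\varepsilon\le nk^2\varepsilon$. ∎

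### 4.3 Moments of One Comparison

Assumption 1 is in force from now on. Fix $\theta,\vartheta\in\Theta$ and one block. Write $g,a$ for $g(\theta),a(\theta)$, and $\tilde g,\tilde a$ for $g(\vartheta),a(\vartheta)$. Split the score as $S(\theta,\vartheta)=Z+Y$, where
$$Z=\frac1{16}\sum_X\psi\big(\bar p(X),p_\vartheta(X)\big)$$
is the score that the pooled law itself would obtain against $\vartheta$.

**Lemma 2.** *The following bounds hold.*

1. $\tilde g\le\mathbb EZ\le2\tilde g$, $\ \operatorname{Var}Z\le\tilde g/4$, *and* $\ \mathbb Ee^{-Z}\le e^{-3\tilde g/4}$.
2. $-2g-4\sqrt{g\tilde g}\le\mathbb EY\le-g+4\sqrt{g\tilde g}$, $\ \operatorname{Var}Y\le g/2$, *and* $\ \mathbb Ee^Y\le e^{-g/2+4\sqrt{g\tilde g}}$.
3. $\tilde g/2-10g\le\mathbb ES\le10\tilde g-g/2$ *and* $\operatorname{Var}S\le g+\tilde g$.

*Proof.* Write $p=p_\theta$ and $q=p_\vartheta$, and let $\bar{\mathbb E}$ be expectation under $\bar P$. The quantity $\Delta=\frac12\int(p-\bar p)^2/(p+\bar p)\,d\lambda$ lies between $\ell(\theta)$ and $2\ell(\theta)$. Since $\int(p+\bar p)\psi(p,\bar p)\,d\lambda=0$,
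$$\bar{\mathbb E}\psi(p,\bar p)=-\Delta,\qquad\bar{\mathbb E}\psi(p,\bar p)^2\le2\Delta\le4\ell(\theta).\tag{4}$$
The same holds for $q$.

Put $y=\psi(p,q)-\psi(\bar p,q)$. Where $\bar p>0$, direct calculation gives
$$y=\psi(p,\bar p)\big[1-\psi(p,q)\psi(\bar p,q)\big].\tag{5}$$
By (4) and Cauchy–Schwarz, $|\bar{\mathbb E}y+\Delta|\le4\sqrt{\ell(\theta)\ell(\vartheta)}$. When $q>0$, we also have
$$|y|=\frac{2q|p-\bar p|}{(p+q)(q+\bar p)}\le\frac{2|\sqrt p-\sqrt{\bar p}|}{\sqrt p+\sqrt{\bar p}},$$
because $(p+q)(q+\bar p)\ge q(\sqrt p+\sqrt{\bar p})^2$. The final bound remains true when $q=0$. Hence $\bar{\mathbb E}y^2\le8\ell(\theta)$.

Every agent contributes equally many observations to a block. So for $|f|\le1$, the sum $\sum_Xf(X)$ has mean $N\bar{\mathbb E}f$ and variance at most $N\bar{\mathbb E}f^2$. By independence and $e^f\le1+f+f^2$, its exponential has mean at most $\exp(N\bar{\mathbb E}f+N\bar{\mathbb E}f^2)$.

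Taking $f=-\psi(\bar p,q)/16$ and $f=y/16$ proves parts 1 and 2. Part 3 follows from them and from $4\sqrt{g\tilde g}\le\min\{\tilde g/2+8g,\ g/2+8\tilde g\}$. ∎

The next lemma carries these estimates through $\varphi$. The rival enters only through the product $a\tilde a$, which is what will remove the logarithm.

**Lemma 3.** *Let $W=\varphi(Z+Y)-\varphi(Z)$. There is an absolute constant $C_0\ge10$ such that*
$$\mathbb E\varphi(Z)\ge\frac{\tilde a^2}2,\qquad\mathbb EW^2\le C_0a^2,\qquad-C_0(a^2+a\tilde a)\le\mathbb EW\le-\frac{a^2}5+C_0a\tilde a.$$

*Proof.* We have $|\varphi|\le2$ and $0\le\varphi'(s)\le1/\max\{1,|s|\}$, and $\varphi'$ is 3-Lipschitz. From the definition, $\varphi(s)\le e^s-1$ and $|\varphi(s)-s|\le s^2$. Moreover,
$$|\varphi(s+y)-\varphi(s)|\le\frac{8|y|}{\max\{1,|s|\}},\tag{6}$$
$$|\varphi(s+y)-\varphi(s)-\varphi(y)|\le6\min\{1,|s|\}\min\{1,|y|\}.\tag{7}$$
For (6), use the bound on $\varphi'$ if $|s|\le2$ or $|y|\le|s|/2$, and boundedness otherwise. For (7), use the Lipschitz property of $\varphi'$ if both $|s|$ and $|y|$ are at most one, that of $\varphi$ if exactly one is, and boundedness if neither is.

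The first claim follows from
$$\mathbb E\varphi(Z)\ge1-\mathbb Ee^{-Z}\ge1-e^{-3\tilde g/4}\ge\tilde a^2/2.$$

The second is immediate if $g\ge1$. If $g<1$, then $(\mathbb EY)^2\le32g(1+\tilde g)$. Chebyshev's inequality gives $\mathbb P(Z<\tilde g/2)\le1/\tilde g$, so $\mathbb E\max\{1,|Z|\}^{-2}\le C/(1+\tilde g)$. By (6),
$$\mathbb EW^2\le128\operatorname{Var}Y+128(\mathbb EY)^2\,\mathbb E\max\{1,|Z|\}^{-2}\le Cg.$$

For the third claim, suppose first that $\tilde g\ge1$. Then $\tilde a=1$, so $|\mathbb EW|\le Ca\tilde a$ and $a^2\le a\tilde a$. Both bounds follow.

Now let $\tilde g<1$. Lemma 2 gives $\mathbb EZ^2\le5\tilde a^2$, and $\mathbb EY^2\le37g$ when $g\le1$. Hence $\mathbb E\min\{1,Y^2\}\le37a^2$ for every $g$, and (7) yields
$$|\mathbb EW-\mathbb E\varphi(Y)|\le Ca\tilde a.$$
Also $|\mathbb E\varphi(Y)|\le C(a^2+a\tilde a)$. This follows from $|\varphi(Y)-Y|\le Y^2$ if $g\le1$, and from boundedness otherwise. The lower bound is proved, and so is the upper bound when $a\le16\tilde a$. In the remaining case $\sqrt g>16\sqrt{\tilde g}$, and
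$$\mathbb E\varphi(Y)\le\mathbb Ee^Y-1\le e^{-g/4}-1\le-a^2/5.\qquad∎$$

We now fix
$$\eta=\frac1{20C_0},\qquad\kappa=\frac\eta{10}.$$

### 4.4 Concentration for Large Radii

When the misspecification exceeds $N^{-1/2}$, even a good hypothesis may lose comparisons decisively. We show that a fixed fraction of the rivals is nevertheless good, and that against these rivals a bad hypothesis loses more than a good one.

**Proposition 1.** *For all $K\ge1$ and $r\in(0,1]$ with $\mu_0(\mathcal B_r)>0$,*
$$\mathbb E\,\nu_K\big(g>C\max\{R,1\}\big)\le2\exp\big(H(r)-cK/\Lambda^2\big).$$

*Proof.* Put $M=M_0\max\{R,1\}$ and $w=1+\log M$. Choose the absolute constant $M_0$ so large that every $M\ge M_0$ satisfies $w\ge168$ and $140/M\le\eta/w^2$. Note that $w\le C\Lambda$.

Call a rival *near* if $g(\vartheta)\le M$, and let $\chi_t$ indicate that $\vartheta_t$ is near. Let $\Theta_{\rm far}=\{g>8e^{168}M\}$. Fix $\theta_0\in\mathcal B_r$ and $\theta\in\Theta_{\rm far}$. Conditionally on the rival, Lemma 2(3) and Chebyshev's inequality give the following events.

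| Rival | Event | Failure probability at most |
|---|---|---|
| near | $S(\theta_0,\vartheta)\ge-M$ | $4/M$ |
| near | $S(\theta,\vartheta)\le-g(\theta)/8$ | $128/M$ |
| not near | $S(\theta_0,\vartheta)\ge g(\vartheta)/8$ | $128/M$ |
| not near | $S(\theta,\vartheta)\le11g(\vartheta)$ | $4/M$ |

Indeed, the four means are respectively at least $-M/4$, at most $-g(\theta)/4$, at least $g(\vartheta)/4$, and at most $10g(\vartheta)-g(\theta)/2$.

*Step 1: many rivals are near.* Let $f_t=d\nu_t/d\mu_0$. The variable $\varphi(S_t(\theta_0,\vartheta_t))+3\chi_t$ is always at least $-2$. It is at least $1$ except with conditional probability $128/M$. Its conditional mean is therefore at least $3/4$. By (3) and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\begin{aligned}\mathbb E_{t-1}\Big[\frac{f_{t-1}(\theta_0)}{f_t(\theta_0)}e^{-3\eta\chi_t}\Big]&=\mathbb E_{t-1}\int e^{\eta[\varphi(S_t(\theta_1,\vartheta_t))-\varphi(S_t(\theta_0,\vartheta_t))-3\chi_t]}\,d\nu_{t-1}(\theta_1)\\&\le1-\tfrac34\eta+49\eta^2\le e^{-\eta/2}.\end{aligned}$$

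Iterate this bound, and average $\theta_0$ over $\pi_0=\mu_0(\cdot\mid\mathcal B_r)$. Jensen's inequality gives $\int f_K^{-1}d\pi_0\ge\mu_0(\mathcal B_r)\ge e^{-H(r)}$. Hence $\mathbb Ee^{-3\eta\sum_t\chi_t}\le e^{H(r)-\eta K/2}$. The event $E=\{\sum_{t\le K}\chi_t\ge K/12\}$ thus satisfies
$$\mathbb P(E^c)\le e^{H(r)-\eta K/4}.\tag{8}$$

*Step 2: far hypotheses fall behind.* Let $J_t=\varphi(S_t(\theta,\vartheta_t))-\varphi(S_t(\theta_0,\vartheta_t))$, so that $|J_t|\le4$. Discard an event of conditional probability at most $132/M$. For a near rival, the table then gives
$$J_t\le\varphi(M)-\varphi(e^{168}M)=-\frac{168}{w(w+168)}\le-\frac{84}{w^2}.$$
For any other rival, with $\tilde g=g(\vartheta_t)>M$, it gives
$$J_t\le\varphi(11\tilde g)-\varphi(\tilde g/8)\le\frac{\log88}{w(w-\log8)}\le\frac5{w^2}.$$

The discarded event increases the resulting bound on the conditional mean of $e^{\eta J_t}$ by a factor of at most $1+140/M\le e^{\eta/w^2}$. Therefore
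$$\mathbb E_{t-1}\exp\big(\eta J_t-\eta(6-84\chi_t)/w^2\big)\le1.$$
Iterating, we obtain $\mathbb E[\mathbf 1_E\,e^{\eta\sum_tJ_t}]\le e^{-\eta K/w^2}$.

Restrict the normalizing integral of $\nu_K$ to $\mathcal B_r$ and apply Jensen's inequality to its reciprocal. This gives
$$\nu_K(\Theta_{\rm far})\le e^{H(r)}\int_{\Theta_{\rm far}}\int e^{\eta\sum_tJ_t}\,d\pi_0(\theta_0)\,d\mu_0(\theta).$$
Thus $\mathbb E[\mathbf 1_E\,\nu_K(\Theta_{\rm far})]\le e^{H(r)-\eta K/w^2}$. Adding (8) completes the proof. ∎

### 4.5 Concentration for Small Radii

Define the free energy
$$F(s)=-\log\int e^{-sa(\theta)^2}d\mu_0(\theta),\qquad s\ge0.$$
It is nondecreasing, and $0\le F(s)\le s$. A cumulative-loss argument would give a bound in terms of $F(K)$, which grows like $\log K$ in parametric models. We will use increments of $F$ instead.

Put $\rho=1-\kappa^2/32$, $\ \omega_m=(1-\rho)\rho^{m-1}$ and $s_m=\lfloor K4^{-m}\rfloor$. Define
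$$\Gamma_K=\sum_{m\ge1}\omega_m\big[F(3K/\kappa)-F(\kappa s_m/2)\big].$$
Call a random variable $\xi$ a *slack* if $\mathbb Ee^\xi\le1$. A slack satisfies $\mathbb P(\xi>x)\le e^{-x}$ and $\mathbb E\xi\le0$. Convex combinations of slacks are slacks, whatever their dependence.

**Proposition 2.** *For every $K\ge1$ there is a slack $\zeta$ such that*
$$\log\int e^{\kappa Ka^2/4}\,d\nu_K\le C(\Gamma_K+\zeta).$$

*Proof.* Let $W_t(\theta)$ be the variable of Lemma 3 for block $t$ and rival $\vartheta_t$. Put
$$L_s(\theta)=\eta\sum_{t\le s}W_t(\theta),\qquad U_s=-\log\int e^{L_s}d\mu_0,\qquad b_t^2=\int a^2d\nu_{t-1}.$$
Since $\varphi(Z)$ does not depend on $\theta$, we have $d\nu_s=e^{L_s+U_s}d\mu_0$.

*Step 1: one update.* Apply $e^x\le1+x+x^2$ and Lemma 3, and average over the rival using $\mathbb E_{t-1}a(\vartheta_t)\le b_t$. With our choice of $\eta$,
$$\mathbb E_{t-1}e^{z\eta W_t(\theta)}\le e^{z(-\kappa a^2+ab_t)}\quad(z=1,2),\qquad\mathbb E_{t-1}e^{-\eta W_t(\theta)}\le e^{a^2+ab_t}.\tag{9}$$
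By (3) and the first claim of Lemma 3, $\mathbb E_{t-1}\int W_t\,d\nu_{t-1}\le-b_t^2/2$. Consequently,
$$\mathbb E_{t-1}e^{-(U_t-U_{t-1})}=\mathbb E_{t-1}\int e^{\eta W_t}d\nu_{t-1}\le1-\tfrac\eta2b_t^2+C_0\eta^2b_t^2\le e^{-\kappa b_t^2}.\tag{10}$$

*Step 2: the influence of past rivals.* For $l,m\ge0$, let
$$e_l=\sum_{s_{l+1}<t\le s_l}b_t^2,\qquad v_m=\sum_{l\ge m}2^{m-l}e_l.$$
Two applications of Cauchy–Schwarz give
$$\sum_{t\le s_m}b_t\le\sum_{l\ge m}\sqrt{K4^{-l}e_l}\le\sqrt{2K4^{-m}v_m}\le2\sqrt{s_mv_m}.$$
When $s_m=0$, all these quantities vanish.

Iterate (9) and bound $2a\sqrt{s_mv_m}$ by the arithmetic–geometric mean inequality. For every $\theta$,
$$\mathbb E\exp\big(L_{s_m}+\kappa s_ma^2/2-2v_m/\kappa\big)\le1,\tag{11}$$
$$\mathbb E\exp\big(-L_K-3Ka^2/\kappa-\kappa v_0/2\big)\le1.\tag{12}$$

*Step 3: bounds on $U$ from both sides.* Multiply (11) by $e^{-\kappa s_ma^2/2}$ and integrate against $\mu_0$. This shows that
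$$U_{s_m}=F(\kappa s_m/2)-2v_m/\kappa-\xi_m\tag{13}$$
for a slack $\xi_m$.

Next, let $\pi$ be the probability measure proportional to $e^{-3Ka^2/\kappa}\mu_0$. By (12),
$$\xi=\log\int e^{-L_K-3Ka^2/\kappa}d\pi-\kappa v_0/2$$
is a slack. Cauchy–Schwarz gives
$$1\le\int e^{L_K+3Ka^2/\kappa}d\pi\int e^{-L_K-3Ka^2/\kappa}d\pi.$$
The first integral equals $e^{F(3K/\kappa)-U_K}$, so
$$U_K\le F(3K/\kappa)+\kappa v_0/2+\xi.\tag{14}$$

*Step 4: averaging over scales.* Iterating (10) from $s_m$ to $K$ shows that $\kappa\sum_{l<m}e_l=U_K-U_{s_m}+\tilde\xi_m$ for a slack $\tilde\xi_m$. With (13) and (14), this gives
$$\kappa\sum_{l<m}e_l\le F(3K/\kappa)-F(\kappa s_m/2)+\frac{\kappa v_0}2+\frac{2v_m}\kappa+\xi+\xi_m+\tilde\xi_m.\tag{15}$$

The coefficient of $v_m$ is large, but this term becomes small when averaged over $m$. Let $V=\sum_{l\ge0}\rho^le_l$. Then $v_0\le V$, and exchanging sums gives
$$\sum_{m\ge1}\omega_m\sum_{l<m}e_l=V,\qquad\sum_{m\ge1}\omega_mv_m\le\frac{1-\rho}\rho\,V\sum_{j\ge0}(2\rho)^{-j}\le4(1-\rho)V=\frac{\kappa^2}8V.$$
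Averaging (15) with the weights $\omega_m$ therefore yields
$$\kappa V\le\Gamma_K+\tfrac\kappa2V+\tfrac\kappa4V+3\zeta_1$$
for a slack $\zeta_1$. Hence $v_0\le V\le4(\Gamma_K+3\zeta_1)/\kappa$.

*Step 5: the current belief.* Multiply (11) for $m=0$ by $e^{-\kappa Ka^2/4}$ and integrate against $\mu_0$. For a slack $\zeta_2$,
$$\log\int e^{\kappa Ka^2/4}d\nu_K=U_K-F(\kappa K/4)+2v_0/\kappa+\zeta_2.$$
Since $s_m\le K/4$ for $m\ge1$, we have $F(3K/\kappa)-F(\kappa K/4)\le\Gamma_K$. Now insert (14) and the bound on $v_0$, and merge the slacks by convexity. ∎

It remains to express $\Gamma_K$ through the prior. Define the absolute constant $\alpha>0$ by $\rho=4^{-\alpha}$.

**Lemma 4.** *Let $r\in(0,1]$ satisfy $\mu_0(\mathcal B_r)>0$. Then $\Gamma_K\le H(r)+CKR$. If $K\ge D(r)\Lambda^{1+1/\alpha}$, then also $\Gamma_K\le C(D(r)+KR)$.*

*Proof.* The first bound follows from $F(s)\le H(r)+sR$.

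For the second, write $D=D(r)$ and $s_*=2D\Lambda$. We claim that
$$F(2s)-F(s)\le2sR+6D\qquad\text{for }s\ge s_*.\tag{16}$$
Choose $\bar r\ge r$ so that $\bar R=N\bar r^2/16$ equals $\max\{R,2D/s\}$. Then
$$\int e^{-2sa^2}d\mu_0\ge e^{-2s\bar R}\mu_0(\mathcal B_{\bar r}).$$
On the other hand, $e^{-sa^2}\le e^{-s}+e^{-sg}$. Splitting $\Theta$ into annuli with radii $2^l\bar r$ gives
$$\int e^{-sg}d\mu_0\le\mu_0(\mathcal B_{\bar r})\Big(1+\sum_{l\ge0}e^{(l+1)D-2\cdot4^lD}\Big)\le2\mu_0(\mathcal B_{\bar r}).$$
Doubling the radius until it reaches one, and using $\bar r^{-2}\le Ns/D$, we get
$$\log\frac1{\mu_0(\mathcal B_{\bar r})}\le D\big(1+\log(Ns/D)\big)\le D\Lambda+s/2\le s.$$
Thus $\int e^{-sa^2}d\mu_0\le3\mu_0(\mathcal B_{\bar r})$, which proves (16).

Let $\hat s_m=\max\{s_*,\kappa s_m/2\}$, and note that $\hat s_m\ge\kappa K4^{-m}/4$. At most $Cm$ doublings lead from $\hat s_m$ to $3K/\kappa$ or beyond. By (16),
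$$F(3K/\kappa)-F(\hat s_m)\le C(mD+KR).$$
The $\omega$-average of this bound is at most $C(D+KR)$.

The remaining difference $F(\hat s_m)-F(\kappa s_m/2)$ is at most $s_*$, and it vanishes unless $4^{-m}\le4s_*/(\kappa K)$. These indices have total weight at most $(16s_*/(\kappa K))^\alpha\le C/\Lambda$. They contribute at most $CD$. ∎

### 4.6 A Concentration Result for Arbitrary Hypothesis Sets

The two ranges of radii combine into the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $r\in(0,1]$ satisfy $\mu_0(\mathcal B_r)>0$, and put $\Lambda=1+\log(2n\tau)$. Suppose that*
$$k\ge CH(r)\Big(\frac1{nr^2}+\tau\Lambda^2\Big)\qquad\text{or}\qquad k\ge CD(r)\Big(\frac1{nr^2}+\tau\Lambda^C\Big).$$
*Then the beliefs generated by the rule of Section 3.2 satisfy, for every agent $i$,*
$$\mathbb E\,\mu^i_k\big(\mathcal B_{Cr}^c\big)\le2\exp\Big(-c\min\Big\{nkr^2,\ \frac k{\tau\Lambda^2}\Big\}\Big)+nk^2\varepsilon.$$

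*Proof.* By Lemma 1 it suffices to bound $\mathbb E\nu_K(\mathcal B^c_{Cr})$, where $K\ge k/(4\tau)$. In particular, $KR\ge nkr^2/32$.

For $C$ large enough, the first condition gives $H(r)\le KR$. The second gives $D(r)\le KR$ and $K\ge D(r)\Lambda^{1+1/\alpha}$. In either case, Lemma 4 yields $\Gamma_K\le C_1KR$, where $C_1$ is absolute and does not depend on $C$.

Apply Proposition 2 and Markov's inequality under $\nu_K$. For an absolute $C_2\ge1$, we have $\nu_K(a^2>C_2R)\le e^{-KR}$ on the event $\{\zeta\le KR\}$. Hence
$$\mathbb E\,\nu_K(a^2>C_2R)\le2e^{-KR}.$$
If $C_2R<1$, then $\{a^2>C_2R\}=\{\ell>C_2r^2\}$, and the theorem follows.

If $C_2R\ge1$, then $\max\{R,1\}\le C_2R$ and $r^{-2}\le C_2N$. Therefore
$$H(r)\le D(r)\big(1+\log_2(1/r)\big)\le C_3D(r)\Lambda.$$
For $C$ large enough, either condition makes $H(r)$ at most half of the term $cK/\Lambda^2$ in Proposition 1. That proposition then gives the claim. ∎

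To restate this as an oracle inequality, let $\mathcal B_s(\theta^*)=\{\theta:h(P_{\theta^*},P_\theta)\le s\}$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\sigma\in(0,1/2)$, and suppose $\varepsilon\le\sigma^2/(2nk^2)$. Fix any $\theta^*\in\Theta$ and any agent $i$. In each case below, with probability at least $1-\sigma$, the belief $\mu^i_k$ gives mass at least $1-\sigma$ to the displayed set.*

*(a) Suppose $D\ge1$ and $\mu_0(\mathcal B_{2s}(\theta^*))\le e^D\mu_0(\mathcal B_s(\theta^*))$ for all $s>0$. If $k\ge C\tau\Lambda^C(D+\log(1/\sigma))$, the set is*
$$\Big\{\theta:\ h^2(\bar P,P_\theta)\le C\Big[h^2(\bar P,P_{\theta^*})+\frac{D+\log(1/\sigma)}{nk}\Big]\Big\}.$$

*(b) Suppose $H\ge1$, $s\ge0$ and $\mu_0(\mathcal B_s(\theta^*))\ge e^{-H}$. If $k\ge C\tau\Lambda^2(H+\log(1/\sigma))$, the set is*
$$\Big\{\theta:\ h^2(\bar P,P_\theta)\le C\Big[h^2(\bar P,P_{\theta^*})+s^2+\frac{H+\log(1/\sigma)}{nk}\Big]\Big\}.$$

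*Proof.* Let $r^2$ be a large absolute multiple of the expression in square brackets. There is nothing to prove if $r>1$.

In (a), every $s\ge r$ is at least $2h(\bar P,P_{\theta^*})$. Thus $\mathcal B_{s/2}(\theta^*)\subset\mathcal B_s$ and $\mathcal B_{2s}\subset\mathcal B_{4s}(\theta^*)$, which gives $D(r)\le3D$. In (b), $\mathcal B_s(\theta^*)\subset\mathcal B_r$, so $H(r)\le H$.

In both cases, Theorem 1 bounds the expected mass outside the displayed set by $\sigma^2$. Markov's inequality finishes the proof. ∎

With a fixed doubly stochastic matrix, the condition on $\varepsilon$ holds up to time $k$ for $\tau=O(\log(nk/\sigma)/(1-\delta))$. With exact averaging it holds at all times.

**Example 1.** Let $P_\theta$ be uniform on $[\theta,\theta+1]$, with a uniform prior on $[0,1]$. All KL divergences between distinct hypotheses are infinite. Here $h^2(P_{\theta_1},P_{\theta_2})=|\theta_1-\theta_2|$, so part (a) applies with $D=\log4$. Suppose that $\bar P$ is $P_{\theta^*}$ with a contaminating fraction $\beta$. After the transient, and at any fixed confidence level, each agent locates $\theta^*$ to within $O(\beta+1/(nk))$.

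**Example 2.** Suppose that $\mu_0(\mathcal B_s(\theta^*))\ge\exp(-s^{-\gamma})$ for $s\le1$, as is typical of nonparametric priors. Take $s=(nk)^{-1/(2+\gamma)}$ in part (b). Then $H=(nk)^{\gamma/(2+\gamma)}=o(k)$, so the condition on $k$ eventually holds. The squared radius is of order $h^2(\bar P,P_{\theta^*})+(nk)^{-2/(2+\gamma)}$, the usual centralized rate for entropy $s^{-\gamma}$ [23].

The term $D/(nk)$ cannot be improved in general. For Gaussian means in the unit ball of $\mathbb R^d$, the uniform prior has $D=O(d)$, and the classical minimax risk from $nk\ge d$ observations is of order $d/(nk)$. Some transient is also unavoidable. On a path, at most $k(k+1)$ observations can have reached an end agent by time $k$, so that agent cannot attain the centralized rate before $k$ is of the order of the diameter.

## 5 Cooperative Inference for Regular Models

In this section $n$, $\tau$ and the model are fixed, and $k\to\infty$. We show that the bounded comparisons lose no first-order information when the model is regular and correct.

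**Assumption 3.** We have $\Theta\subset\mathbb R^d$ and $\bar P=P_{\theta^*}$ for an interior point $\theta^*$. In addition:

1. The model is differentiable in quadratic mean at $\theta^*$: for a score function $\dot l$,
$$\int\Big(\sqrt{p_{\theta^*+u}}-\sqrt{\bar p}-\tfrac12u'\dot l\sqrt{\bar p}\Big)^2d\lambda=o(|u|^2).$$
The matrix $I=\bar{\mathbb E}[\dot l\,\dot l']$ is nonsingular.
2. The loss $\ell$ is bounded away from zero outside each neighborhood of $\theta^*$.
3. The prior has a Lebesgue density that is continuous and positive at $\theta^*$.

The first condition implies $\bar{\mathbb E}\dot l=0$ [21, Theorem 7.2]. Define
$$\hat\theta_k=\theta^*+I^{-1}\frac1{nk}\sum_{j=1}^n\sum_{s=1}^k\dot l(X^j_s).$$
For private models, $nI$ is the sum of the agents' Fisher information matrices, and $\sqrt{nk}(\hat\theta_k-\theta^*)$ converges in law to $\mathcal N(0,I^{-1})$. Thus $\hat\theta_k$ is the first-order expansion of an efficient estimator that sees all the data.

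**Theorem 2.** *Let Assumptions 1–3 hold with $\varepsilon=0$. Then, for every agent $i$,*
$$\Big\|\mu^i_k-\mathcal N\Big(\hat\theta_k,\ \frac{32}{\eta\,nk}I^{-1}\Big)\Big\|_{TV}\longrightarrow0\quad\text{in probability}.$$
*In particular, the coordinatewise median of $\mu^i_k$ equals $\hat\theta_k+o_{\mathbb P}(k^{-1/2})$.*

The covariance is that of the centralized Bayesian posterior, multiplied by the known absolute factor $32/\eta$.

*Proof.* By Lemma 1, $\mu^i_k=\nu_K$. We use the notation of Proposition 2.

*Step 1: tightness.* Assumption 3 makes $\ell(\theta)$ comparable to $\min\{1,|\theta-\theta^*|^2\}$. So $\mu_0(\mathcal B_r)$ is comparable to $r^d$, and $\sup_rD(r)<\infty$. Lemma 4, applied with $R=1/K$, gives $\Gamma_K=O(1)$. Proposition 2, Jensen's inequality and $\ell\le8a^2$ then give
$$\mathbb Eb_t^2=O(1/t),\qquad\mathbb E\ell(\vartheta_t)=O(1/t).\tag{17}$$
Write $\theta=\theta^*+u/\sqrt K$. By (17), $\limsup_K\mathbb E\nu_K(|u|>M)=O(M^{-2})$ as $M\to\infty$.

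*Step 2: comparison with the true density.* Fix $u$, and put $p=p_\theta$ and $z=\sqrt{p/\bar p}-1$. Differentiability in quadratic mean gives $\sqrt Kz\to u'\dot l/2$ in $L^2(\bar P)$, and $K\int_{\{\bar p=0\}}p\,d\lambda\to0$. We have
$$\psi(p,\bar p)=z\,\frac{2+z}{1+(1+z)^2},\qquad\Delta=\frac12\bar{\mathbb E}\Big[z^2\frac{(2+z)^2}{1+(1+z)^2}\Big]+\frac12\int_{\{\bar p=0\}}p\,d\lambda.$$
The two rational factors are bounded, and tend in probability to $1$ and $2$. Hence $\sqrt K\psi(p,\bar p)\to u'\dot l/2$ in $L^2(\bar P)$, and $K\Delta\to u'Iu/4$.

Let $Y^0_t=\frac1{16}\sum_{X\in\text{block }t}\psi(p(X),\bar p(X))$. Comparing means by (4), and bounding the variance by independence, we obtain
$$\eta\sum_{t\le K}Y^0_t=Q_K(u)+o_{\mathbb P}(1),\qquad Q_K(u)=\frac\eta{32}\Big(\frac{u'\sum_X\dot l(X)}{\sqrt K}-\frac N2u'Iu\Big).$$
The last sum runs over the first $K$ blocks.

*Step 3: the rivals are negligible.* Let $T_t$ and $\tilde T_t$ be the sums over block $t$ of $|\psi(p,\bar p)|$ and $|\psi(\bar p,p_{\vartheta_t})|$. By (5), $|Y_t|\le T_t$ and $|\psi(p,q)|\le2|\psi(p,\bar p)|+|\psi(\bar p,q)|$. Clearly $|Z_t|\le\tilde T_t$. Since $\varphi$ is the identity on $[-1,1]$, we also have $|W_t-Y_t|\le|Y_t|\mathbf 1\{|Y_t|+|Z_t|>1\}$. Using (5) once more,
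$$|W_t-Y^0_t|\le2T_t\min\{1,(T_t+\tilde T_t)^2\}.$$

By (4) and (17), $\mathbb E\tilde T_t^2=O(1/t)$. By Step 2, the variables $KT_t^2$ are uniformly integrable as $K\to\infty$. So $\mathbb E[KT_t^2;\sqrt KT_t>M]\le\delta_M^2$ for large $K$, where $\delta_M\to0$ as $M\to\infty$. Splitting according to whether $\sqrt KT_t\le M$ gives
$$\sum_{t\le K}\mathbb E|W_t-Y^0_t|\le\frac{4M}{\sqrt K}\Big(M^2+\sum_{t\le K}\mathbb E\tilde T_t^2\Big)+2\delta_M^2+\frac{2\delta_M}{\sqrt K}\sum_{t\le K}\big(\mathbb E\tilde T_t^2\big)^{1/2}.$$
The last sum is $O(\sqrt K)$. This is where the absence of a logarithm in (17) is needed. Letting $K\to\infty$ and then $M\to\infty$ shows that $L_K-Q_K\to0$ in probability for each $u$.

*Step 4: total variation.* Fix a ball $B$ in the variable $u$. By (9) with $z=2$,
$$\mathbb E\exp\Big(2L_K-2a\sum_{t\le K}b_t\Big)\le1.$$
On $B$ we have $a=O(K^{-1/2})$ uniformly, and (17) gives $\sum_{t\le K}b_t=O_{\mathbb P}(\sqrt K)$. Hence $\int_Be^{2L_K}du=O_{\mathbb P}(1)$. Also $\sup_B|Q_K|=O_{\mathbb P}(1)$.

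By Step 3 and bounded convergence, $\int_B\min\{1,|L_K-Q_K|\}^2du\to0$ in probability. Since
$$|e^{L_K}-e^{Q_K}|\le(e^{L_K}+e^{Q_K})\min\{1,|L_K-Q_K|\},$$
Cauchy–Schwarz gives $\int_B|e^{L_K}-e^{Q_K}|\,du\to0$ in probability.

The prior density at $\theta^*+u/\sqrt K$ converges uniformly on $B$ to a positive constant. Therefore, conditionally on $B$, the total variation distance between $\nu_K$ and the Gaussian law proportional to $e^{Q_K}$ tends to zero in probability. Both sequences are tight in probability, by Step 1 and the form of $Q_K$. The conditioning can thus be removed.

In the variable $\theta$, this Gaussian law has mean $\theta^*+I^{-1}\sum_X\dot l(X)/(NK)$ and covariance $32I^{-1}/(\eta NK)$. At most $2N$ of the $nk$ observations lie outside the first $K$ blocks, so including them changes the law by $o_{\mathbb P}(1)$ in total variation. The statement about medians follows from the Gaussian approximation. ∎

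## 6 Conclusions

Agents that can average accurately can learn at the centralized Hellinger rate on an arbitrary hypothesis set, while exchanging one function on that set per round and discarding their data block by block. Misspecification costs a constant multiple of the squared Hellinger approximation error. The topology affects only the transient and the far tail of the beliefs. Under the regularity conditions of Section 5, the center of each belief is also efficient.

Several questions remain. The transient is proportional to the complexity of the prior, and we do not know whether a recursive rule with messages of the same size can avoid this. The constants in our proofs are far too large to guide an implementation. Finally, the rule relies on synchronized blocks and a common rival. It would be useful to know whether the same guarantees are possible for a rule that, like (1), performs one local update and one averaging step in every round.
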